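\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{latexsym}

\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\noindent\textbf{Proof.}}{\quad$\Box$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hO}{\widehat{\Omega}}


\begin{document}

\title{A sharp convergence threshold for cost penalization in topological optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Murea and Tiba approximate Dirichlet shape optimization problems by control problems in which the boundary condition enters the cost with weight $1/\epsilon$. Their result bounds the penalized infimum from above. We show that this infimum may stay strictly below the true one, and we determine how much regularization closes the gap. With a control cost of weight $\alpha\to0$, the optimal values converge for all data if and only if $\epsilon^2/(\alpha|\log\epsilon|)\to0$ in dimension two, and $\epsilon^2/\alpha\to0$ in higher dimension. In that case, almost optimal controls yield a minimizing sequence of admissible domains. No bound on the perimeter, the curvature or the number of holes is imposed. When an optimal domain exists, we obtain error estimates of optimal order.

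\textbf{Keywords: shape optimization; fixed domain methods; boundary penalization; Tikhonov regularization; capacity}
\end{abstract}

\section{Introduction}

In many design problems, the number of holes of the best shape is as much an unknown as the position of its boundary. Fixed domain methods are attractive in this situation, since every competitor is described by functions on a single set. Their justification is delicate, because minimizing sequences may develop finer and finer perforations and an optimal domain need not exist. See \cite{BDM}, \cite{CM}, \cite{RT}.

The purpose of this paper is to decide when the cost penalization method of Murea and Tiba \cite{MT19} converges. The problem to be approximated, called $(\mathcal{P})$, is
\begin{eqnarray}
&&\inf_{\Omega\in\mathcal{O}}\ \mathcal{J}(\Omega),\qquad \mathcal{J}(\Omega)=\int_E j(x,y_\Omega(x))\,dx,\label{1.1}\\
&&-\Delta y_\Omega=f\ \hbox{ in }\Omega,\qquad y_\Omega=0\ \hbox{ on }\partial\Omega.\label{1.2}
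\end{eqnarray}
The bounded domains $E\subset\subset D\subset\R^d$, $d\geq2$, are fixed, $\partial D$ is $\mathcal{C}^{1,1}$, and $\mathcal{O}$ consists of all $\mathcal{C}^2$ domains with $E\subset\subset\Omega\subset\subset D$. In the method, $\Omega$ is described by a level function, the equation is solved in $D$ with an additional distributed control $u$, and $\epsilon^{-1}\int_{\partial\Omega}y^2d\sigma$ is added to the cost.

Distributed controls in a fictitious domain were used for shape design in \cite{HHK}, \cite{DH}. The version that allows changes of topology is due to Tiba \cite{T18} and to \cite{MT19}, for $d=2$. It rests on \cite[Proposition 3.1]{MT19}: the penalized infimum does not exceed $\inf(\mathcal{P})$, and along minimizing sequences $\|y\|_{L^2(\partial\Omega)}=O(\epsilon^{1/2})$. The method has since been extended to boundary observation \cite{MT20}, Neumann conditions \cite{MT22} and clamped plates \cite{MT23}. The limit $\epsilon\to0$ is discussed for related problems in \cite{T18}, \cite{MT22}. Betz \cite{Betz} proves convergence of a different scheme, in which the state equation is penalized and the cost contains the distance to a level function of the optimal shape to be approximated.

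The pairs $[\Omega,y]$ given by \cite[Proposition 3.1]{MT19} need not satisfy (\ref{1.2}), and that result does not say whether $y$ is close to the state of any admissible domain. In general it is not: tiny holes can carry sources that the boundary integral hardly sees. We therefore normalize the level functions and add $\alpha\|u\|^2_{L^2(D)}$ to the cost. Put
\begin{equation}\label{1.3}
\ell(t)=\begin{cases}\log(e/t),&d=2,\\ 1,&d\geq3,\end{cases}
\qquad\qquad
\beta=\left(\frac{\epsilon^2}{\alpha\,\ell(\epsilon)}\right)^{1/3}.
\end{equation}
Our main result consists of Propositions \ref{p:main} and \ref{p:neg}. As $\epsilon,\alpha\to0$, \emph{the penalized infima converge to $\inf(\mathcal{P})$ for every cost if and only if $\beta\to0$}. In this case, a small enlargement of the almost optimal domains gives a minimizing sequence of $(\mathcal{P})$, with (\ref{1.2}) satisfied exactly. If $(\mathcal{P})$ has a solution and $j$ satisfies a Lipschitz type condition, the error is $O(\alpha+\beta)$, and neither term can be improved. The best order is thus $\epsilon^{1/2}\ell(\epsilon)^{-1/4}$, and the boundary residual is then $O(\epsilon^{3/4}\ell(\epsilon)^{-1/8})$. We know of no earlier convergence result for this method over the whole family $\mathcal{O}$.

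Section 2 collects some estimates that are independent of the geometry. In Section 3 we prove a stability inequality, uniform over $\mathcal{O}$, which is the main new tool, and we deduce convergence. The necessity of $\beta\to0$ is established in Section 4. The examples of Section 5 show that the error bounds are attained and that the computed domain has to be modified.

\section{Preliminaries}

We write $\|\cdot\|$ for the norm of $L^2(D)$. We assume $f\in L^p(D)$ with $p\geq2$, $p>d/2$, and we fix $q\in[1,2]$ with $q(d-2)<d$. For $d=2,3$ one may take $p=q=2$. For any open $U\subset D$, $y_U\in H_0^1(U)$ is the weak solution of $-\Delta y_U=f$ in $U$.

As in \cite{MT19}, $\mathcal{F}$ is the set of $g\in\mathcal{C}^2(\overline D)$ such that
\[
g>0\ \hbox{ on }\partial D,\qquad g<0\ \hbox{ on }\overline E,\qquad \nabla g\neq0\ \hbox{ on }\{g=0\},
\]
and $\Omega_g$ is the component of $\{g<0\}$ containing $E$. Then $\Omega_g\in\mathcal{O}$. Conversely, for $\Omega\in\mathcal{O}$, a smooth truncation of the signed distance to $\partial\Omega$ gives $g\in\mathcal{F}$ with
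\begin{equation}\label{2.1}
g<0\ \hbox{ in }\Omega,\qquad g>0\ \hbox{ in }\overline D\setminus\overline\Omega .
\end{equation}

We use the $W^{2,s}$ estimates for the Dirichlet problem in $\mathcal{C}^{1,1}$ domains \cite[Ch.~9]{GT}. We also use two criteria, valid in any bounded open set $U$. A function $\phi\in H^1(U)$ belongs to $H^1_0(U)$ if it is continuous on $\overline U$ and vanishes on $\partial U$, or if $0\leq\phi\leq\phi_0$ for some $\phi_0\in H_0^1(U)$.

Let $k$ be the fundamental solution of $-\Delta$, that is $k(x)=c_d|x|^{2-d}$ for $d\geq3$ and, with a convenient normalization, $k(x)=\frac1{2\pi}\log(e\,\mathrm{diam}(D)/|x|)$ for $d=2$. The next facts are classical.

\begin{proposition}\label{p:max}
Let $U\subset D$ be open. The constants below depend only on $D,p,q$.

(a) If $v\in H^1_0(U)$ and $-\Delta v=\mu\in L^2(U)$, then $|v|\leq k*(|\mu|1_U)$ in $U$. In particular, $\|v\|_{L^q(U)}\leq C\|\mu\|_{L^1(U)}$ and
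\begin{equation}\label{2.2}
|y_U|\leq M:=C\|f\|_{L^p(D)} .
\end{equation}

(b) Let $y,\Phi\in H^1(U)\cap\mathcal{C}(\overline U)$ satisfy $|y|\leq\Phi$ on $\partial U$. If $h$ is harmonic in $U$ and $h-y\in H_0^1(U)$, then $\|h\|_{L^2(U)}\leq C\|\Phi\|_{H^1(U)}$.

(c) If $\Omega\in\mathcal{O}$ and $\overline\Omega\subset U$, there are $\Omega_n\in\mathcal{O}$ with $\Omega\subset\Omega_n\subset U$ and $\|y_{\Omega_n}-y_U\|_{L^2(\Omega_n)}\to0$.
\end{proposition}

\begin{proof}
(a) The potential $V=k*(|\mu|1_U)$ is nonnegative in $D$. The functions $\pm v-V$ are subharmonic in $U$. Their positive parts are at most $|v|$, so they lie in $H^1_0(U)$ and vanish by the weak maximum principle. The two estimates follow because $k$ is locally in $L^q$ and in $L^{p'}$.

(b) Let $H$ be harmonic with $H-\Phi\in H_0^1(U)$. Since
\[
(\pm h-H)_+\leq(\pm y-\Phi)_++|h-y|+|H-\Phi|\in H_0^1(U),
\]
we have $|h|\leq H$. Moreover, $\|\nabla(H-\Phi)\|_{L^2(U)}\leq\|\nabla\Phi\|_{L^2(U)}$, and we apply the Poincar\'e inequality of $H^1_0(D)$ to $H-\Phi$.

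(c) The component $U_0$ of $U$ containing $\overline\Omega$ is an increasing union of smooth domains $\Omega_n\subset\subset U_0$ that contain $\overline\Omega$. The function $y_{\Omega_n}$ is the projection of $y_U|_{U_0}$ on $H_0^1(\Omega_n)$ for the Dirichlet scalar product, and the union of these spaces is dense in $H_0^1(U_0)$.
\end{proof}

The following inequality is a second order variant of Maz'ya's Friedrichs type inequality for arbitrary sets \cite{Mazya}. Inequality (\ref{2.4}) in its proof is a local form of his result.

\begin{proposition}\label{p:loc}
Let $Q$ be an open cube of side $a$ and diameter $\delta$, and let $\Omega\in\mathcal{O}$. Let $S$ be either $Q\cap\Omega$ or $Q\setminus\Omega$, and suppose that $|Q\setminus S|\geq\gamma|Q|$, $\gamma>0$. Then, for $y\in\mathcal{C}^1(\overline Q)\cap H^2(Q)$,
\begin{equation}\label{2.3}
\int_S\left(|y|-\delta|\nabla y|\right)_+^2dx\leq
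C\left(a\int_{Q\cap\partial\Omega}y^2d\sigma+a^4\int_Q|\nabla^2y|^2dx\right),
\end{equation}
where $C$ depends only on $d$ and $\gamma$.
\end{proposition}

\begin{proof}
Let $v$ be Lipschitz on $\overline Q$ and $\phi=v^21_S$. Then $\phi\in BV(Q)$ and
\[
|D\phi|(Q)\leq\int_{Q\cap\partial\Omega}v^2d\sigma+2\int_S|v||\nabla v|\,dx .
\]
If $\overline\phi$ is the mean of $\phi$, the Poincar\'e inequality in $BV$ reads $\|\phi-\overline\phi\|_{L^1(Q)}\leq Ca|D\phi|(Q)$, \cite[Ch.~3]{AFP}. The left side is at least $\gamma|Q|\overline\phi=\gamma\int_Sv^2dx$, since $\phi=0$ on $Q\setminus S$. Young's inequality gives
\begin{equation}\label{2.4}
\int_Sv^2dx\leq Ca\int_{Q\cap\partial\Omega}v^2d\sigma+Ca^2\int_S|\nabla v|^2dx .
\end{equation}

Write $y=A+R$, where $A$ is affine and both $R$ and $\nabla R$ have mean zero on $Q$. Then
\begin{equation}\label{2.5}
\int_Q\left(R^2+a^2|\nabla R|^2\right)dx\leq Ca^4\int_Q|\nabla^2y|^2dx .
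\end{equation}
Let $c=\min_{\overline Q}|A|$ and $v=(c-|R|)_+$. We have $0\leq v\leq|y|$ and $|\nabla v|\leq|\nabla R|$. By (\ref{2.4}) and (\ref{2.5}), $\int_Sv^2dx$ is bounded by the right side of (\ref{2.3}). Finally,
\[
|y|\leq c+\delta|\nabla A|+|R|\leq v+2|R|+\delta|\nabla R|+\delta|\nabla y| ,
\]
and a second use of (\ref{2.5}) gives (\ref{2.3}).
\end{proof}

\section{The regularized problem and its convergence}

From now on, $j$ is a Carath\'eodory function on $E\times\R$ such that
\begin{equation}\label{3.1}
\inf j>-\infty,\qquad \sup_{|s|\leq t}|j(\cdot,s)|\in L^1(E)\ \hbox{ for every }t>0 .
\end{equation}
For the error estimates only, we also require that, for some $b\in L^{q'}(E)$,
\begin{equation}\label{3.2}
j(x,s)\leq j(x,s')+b(x)|s-s'|,\qquad |s|\leq M,\quad s'\in\R .
\end{equation}
The tracking cost $j=(s-y_d(x))^2$ with $y_d\in L^{q'}(E)$ satisfies both conditions, with $b=2(M+|y_d|)$.

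Let $0<\epsilon\leq1$, $0\leq\alpha\leq1$ and $0\leq\theta\leq\epsilon$. A pair $[g,u]\in\mathcal{F}\times L^2(D)$ is called admissible if $g\leq1$. Its state $y\in H^2(D)\cap H^1_0(D)$ solves
\begin{equation}\label{3.3}
-\Delta y=f+(g+\theta)_+^2u\quad\hbox{in }D .
\end{equation}
Over the admissible pairs, we minimize
\begin{eqnarray}
J_{\epsilon,\alpha}(g,u)&=&\int_Ej(x,y)\,dx+\Pi(g,u),\label{3.4}\\
\Pi(g,u)&=&\frac1\epsilon\int_{\partial\Omega_g}y^2d\sigma+\alpha\|u\|^2 .\label{3.5}
\end{eqnarray}
The infimum is denoted by $m_{\epsilon,\alpha}$, and $m=\inf(\mathcal{P})$. All our estimates are uniform in $\theta$.

\begin{remark}
For $d=2$, $\alpha=0$ and $\theta=\epsilon$, this is the penalized problem of \cite{MT19}, where the boundary integral is computed along the Hamiltonian flow of $g$. The choice $\theta=0$ is the one made in \cite{MT20}. If $\alpha=0$, the bound $g\leq1$ is no restriction: one can modify $g$ on $\{g>1/2\}$ and compensate in $u$. If $\alpha>0$, it prevents the control cost from being removed by rescaling $g$. The new term only adds $2\alpha\int_Duv\,dx$ to the derivative of the cost in a direction $v$, so the gradient computations of \cite{MT19} remain available.
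\end{remark}

We begin with the upper bound, which follows the extension argument of \cite{MT19}.

\begin{proposition}\label{p:up}
Let $\Omega\in\mathcal{O}$ and $y\in H^2(D)\cap H_0^1(D)$, and assume that $w=-\Delta y-f$ vanishes in $\Omega$. There are admissible pairs $[g_n,u]$ with $\{g_n<0\}=\Omega$ and
\begin{equation}\label{3.6}
\lim_{n\to\infty}J_{\epsilon,\alpha}(g_n,u)\leq\int_Ej(x,y)\,dx+\frac1\epsilon\int_{\partial\Omega}y^2d\sigma+\alpha\|w\|^2 .
\end{equation}
In particular, for every $\Omega\in\mathcal{O}$ there is $C_\Omega$, independent of $\epsilon$ and $\alpha$, such that
\begin{equation}\label{3.7}
m_{\epsilon,\alpha}\leq\mathcal{J}(\Omega)+C_\Omega\,\alpha .
\end{equation}
\end{proposition}

\begin{proof}
Take $g$ as in (\ref{2.1}), $g_n=\tanh(ng)$ and $u=(1+\theta)^{-2}w$. Then $(g_n+\theta)_+^2u\to w$ in $L^2(D)$, so the states $y_n$ tend to $y$ in $H^2(D)$. Both $y_n-y$ and $y-y_\Omega$ are harmonic in $\Omega$. Hence $y$ is bounded on $E$ and $y_n\to y$ uniformly on $E$. Now (\ref{3.6}) follows from (\ref{3.1}). For (\ref{3.7}), let $y$ be an extension of $y_\Omega\in H^2(\Omega)$ with compact support in $D$.
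\end{proof}

The lower bound comes from the next result. It shows that an approximate solution of (\ref{1.2}) is close to the exact solution in a slightly larger domain.

\begin{proposition}\label{p:key}
Let $\Omega\in\mathcal{O}$, $y\in H^2(D)\cap H^1_0(D)$ and $w=-\Delta y-f$. Let $0<\rho\leq1$ and $\eta>0$ satisfy
\begin{equation}\label{3.8}
\frac1{\rho\,\ell(\rho)}\int_{\partial\Omega}y^2d\sigma+\rho^2\ell(\rho)\left(\|f\|^2+\|w\|^2\right)+\|w\|_{L^1(\Omega)}^2\leq\eta^2 .
\end{equation}
Then there is $\hO\in\mathcal{O}$, containing $\Omega$, such that
\begin{equation}\label{3.9}
|\hO\setminus\Omega|\leq C\rho^2\ell(\rho),\qquad\|y-y_{\hO}\|_{L^q(\hO)}\leq C\eta .
\end{equation}
The constant $C$ depends only on $D$ and $q$.
\end{proposition}

\begin{proof}
We write $\ell=\ell(\rho)$ and note that $\rho^2\ell\leq1$.

\emph{Step 1. Reduction.} It is enough to treat $y\in W^{2,s}(D)$, $s>d$, and to find an open set $U$, with $\Omega\subset U\subset D$, that satisfies (\ref{3.9}) in place of $\hO$.

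Indeed, in the general case, smoothing $\Delta y$ gives $y'\in W^{2,s}(D)\cap H_0^1(D)$ arbitrarily close to $y$ in $H^2(D)$. Let $\Omega'=\{g<t\}\in\mathcal{O}$, with $g$ as in (\ref{2.1}) and $t>0$ small. Choosing first $y'$ and then $t$, we ensure that $\|y-y'\|\leq\eta$, that $|\Omega'\setminus\Omega|\leq\rho^2$, and that $[\Omega',y']$ satisfies (\ref{3.8}) with $2\eta$ in place of $\eta$. The set $U$ found for $[\Omega',y']$ contains $\overline\Omega$, and Proposition \ref{p:max}(c) provides $\hO$.

Stein's extension operator \cite[Ch.~VI]{Stein} is bounded on all Sobolev spaces of a Lipschitz domain simultaneously. We may thus regard $y$ as a compactly supported function in $\mathcal{C}^1(\R^d)\cap H^2(\R^d)$, with $\|y\|_{H^2(\R^d)}\leq C\|f+w\|$. Put
\[
\delta=3\sqrt d\,\rho,\qquad\lambda=2\delta\sqrt\ell,\qquad z=\left(|y|-\lambda|\nabla y|\right)_+ .
\]
The function $z$ is continuous and belongs to $H^1(\R^d)$. We have $\lambda\leq C$ and, by (\ref{3.8}),
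\begin{equation}\label{3.10}
\lambda\|y\|_{H^2(\R^d)}+\lambda\|w\|\leq C\eta .
\end{equation}

\emph{Step 2. Local estimates.} Let $\mathcal{E}=|\nabla z|^2+\lambda^{-2}z^2$. Almost everywhere on $\{z>0\}$, we have
\[
|\nabla z|\leq\lambda^{-1}|y|+\lambda|\nabla^2y|,\qquad z\leq|y|\leq2\left(|y|-\delta|\nabla y|\right),
\]
because $|\nabla y|<|y|/\lambda$ there and $\lambda\geq2\delta$. Therefore
\begin{equation}\label{3.11}
\mathcal{E}\leq12\lambda^{-2}\left(|y|-\delta|\nabla y|\right)_+^2+2\lambda^2|\nabla^2y|^2\quad\hbox{a.e. in }\R^d .
\end{equation}

Divide $\R^d$ into a grid of closed cubes $Q$ of side $\rho$. Let $Q^*$ be the concentric open cube of side $3\rho$; its diameter is $\delta$. Set
\[
\eta_Q^2=\frac1{\rho\ell}\int_{Q^*\cap\partial\Omega}y^2d\sigma+\rho^2\ell\int_{Q^*}|\nabla^2y|^2dx .
\]
The cubes $Q^*$ have bounded overlap, so $\sum_Q\eta_Q^2\leq C\eta^2$. Call $Q$ \emph{full} if $|Q\cap\Omega|\geq|Q|/2$, and \emph{sparse} otherwise. A full cube that touches a sparse one is called \emph{mixed}. By (\ref{3.11}) and Proposition \ref{p:loc}, applied in $Q^*$ with $\gamma=3^{-d}/2$,
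\[
\int_{Q^*\setminus\Omega}\mathcal{E}\,dx\leq C\eta_Q^2\ \hbox{ ($Q$ full)},\qquad
\int_{Q^*\cap\Omega}\mathcal{E}\,dx\leq C\eta_Q^2\ \hbox{ ($Q$ sparse or mixed)}.
\]
Let $G$ be the interior of the union of the full cubes, which are finite in number. Every point outside $G$ lies in a sparse cube, and every point of $\partial G$ lies in a mixed cube. Summation gives
\begin{equation}\label{3.12}
\int_{G\setminus\Omega}\mathcal{E}\,dx+\int_{\Omega\setminus G}\mathcal{E}\,dx+\sum_{Q\ \mathrm{mixed}}\int_{Q^*}\mathcal{E}\,dx\leq C\eta^2 .
\end{equation}

\emph{Step 3. The enlarged set.} Define the open set
\begin{equation}\label{3.13}
U=\Omega\cup\left\{x\in G\cap D;\ |y(x)|>\eta+\lambda|\nabla y(x)|\right\}.
\end{equation}
Since $z>\eta$ on $U\setminus\Omega$, (\ref{3.12}) yields
\[
|U\setminus\Omega|\leq\eta^{-2}\int_{G\setminus\Omega}z^2dx\leq C\lambda^2 ,
\]
which is the first inequality in (\ref{3.9}). From (\ref{3.8}) and (\ref{3.10}) we deduce
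\begin{equation}\label{3.14}
\|w\|_{L^1(U)}\leq\|w\|_{L^1(\Omega)}+|U\setminus\Omega|^{1/2}\|w\|\leq C\eta .
\end{equation}

\emph{Step 4. A majorant of $|y|$ on $\partial U$.} Let $Q$ be a mixed cube with center $x_Q$. Take $\psi_Q\in\mathcal{C}_c^\infty(Q^*)$ with $0\leq\psi_Q\leq1$, $\psi_Q=1$ on $Q$ and $|\nabla\psi_Q|\leq C/\rho$. If $d\geq3$, put $\chi_Q=\psi_Q$. If $d=2$, put
\[
\chi_Q(x)=\min\left\{1,\ \frac1\ell\left(\log\frac e{|x-x_Q|}\right)_+\right\},
\]
for which $\int|\nabla\chi_Q|^2dx=2\pi/\ell$ and $\int\chi_Q^2dx\leq C/\ell^2$. In both cases $\chi_Q=1$ on $Q$ and $\|\chi_Q\|^2_{H^1(\R^d)}\leq C\rho^{d-2}/\ell$.

Let $z_Q$ be the mean of $z$ on $Q^*$ and
\[
\omega_Q=z_Q\,\chi_Q+|z-z_Q|\,\psi_Q .
\]
This function is continuous and nonnegative, and $\omega_Q\geq z$ on $Q$. By $z_Q^2\leq\rho^{-d}\int_{Q^*}z^2dx$ and the Poincar\'e inequality on $Q^*$,
\[
\|\omega_Q\|_{H^1(\R^d)}^2\leq\frac C{\rho^2\ell}\int_{Q^*}z^2dx+C\int_{Q^*}|\nabla z|^2dx\leq C\int_{Q^*}\mathcal{E}\,dx .
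\]
Let $\omega$ be the maximum of the $\omega_Q$ over all mixed cubes, with $\omega=0$ if there are none. The squared $H^1$ norm of a finite maximum is at most the sum of the squared norms, however the supports overlap. Hence $\|\omega\|_{H^1(\R^d)}\leq C\eta$, by (\ref{3.12}).

Define $\zeta=\omega$ in $G$ and $\zeta=\max\{\omega,z\}$ outside $G$, that is
\[
\zeta=\max\{\omega,z\}-(z-\omega)_+1_G .
\]
As $(z-\omega)_+$ vanishes on $\partial G$, $\zeta$ is continuous and belongs to $H^1(\R^d)$. Since $U\setminus G=\Omega\setminus G$ and $\lambda\leq C$, (\ref{3.12}) gives
\[
\|\zeta\|_{H^1(U)}^2\leq\|\omega\|_{H^1(\R^d)}^2+\int_{\Omega\setminus G}\left(z^2+|\nabla z|^2\right)dx\leq C\eta^2 .
\]
Together with (\ref{3.10}), this shows that $\Phi=\eta+\lambda|\nabla y|+\zeta$ satisfies
\begin{equation}\label{3.15}
\|\Phi\|_{H^1(U)}\leq C\eta .
\end{equation}

We check that $|y|\leq\Phi$ on $\partial U$. On $\partial D$ we have $y=0$. Let $x\in D\setminus U$. If $x\in G$, then $|y(x)|\leq\eta+\lambda|\nabla y(x)|$ by (\ref{3.13}). If $x\notin G$, then $z(x)\leq\zeta(x)$, and so $|y(x)|\leq\zeta(x)+\lambda|\nabla y(x)|$.

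\emph{Step 5. Conclusion.} In $U$ we have $y-y_U=v+h$, where $v\in H^1_0(U)$ solves $-\Delta v=w$, and $h$ is harmonic with $h-y\in H_0^1(U)$. Proposition \ref{p:max}(a) and (\ref{3.14}) give $\|v\|_{L^q(U)}\leq C\eta$. Proposition \ref{p:max}(b) and (\ref{3.15}) give $\|h\|_{L^2(U)}\leq C\eta$. As $q\leq2$, the second inequality in (\ref{3.9}) follows.
\end{proof}

\begin{remark}
Apart from the smoothing in Step 1, $\hO$ is given by the formula (\ref{3.13}). One fills those parts of the holes that lie in full cubes and on which the state is far from zero. Small holes on which the state is nearly zero are kept.
\end{remark}

\begin{corollary}\label{c:rep}
Assume $\alpha>0$ and $\beta\leq1$, with $\beta$ as in (\ref{1.3}). For every admissible pair $[g,u]$, with state $y$, there is $\hO\in\mathcal{O}$ containing $\Omega_g$ such that
\begin{equation}\label{3.16}
|\hO\setminus\Omega_g|\leq C\alpha\beta,\qquad\|y-y_{\hO}\|_{L^q(\hO)}^2\leq C\beta\left(\Pi(g,u)+\alpha\right),
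\end{equation}
where $C$ depends only on $D$, $q$ and $\|f\|$.
\end{corollary}

\begin{proof}
Choose $\rho=\epsilon/(\beta\ell(\epsilon))$. Then
\begin{equation}\label{3.17}
\frac1{\rho\,\ell(\epsilon)}=\frac\beta\epsilon,\qquad\rho^2\ell(\epsilon)=\alpha\beta .
\end{equation}
Moreover, $\rho^3=\alpha\epsilon/\ell(\epsilon)^2\leq\epsilon$ and $\rho\geq\epsilon/\ell(\epsilon)\geq\epsilon^2$. Thus
\begin{equation}\label{3.18}
\epsilon^2\leq\rho\leq\epsilon^{1/3},\qquad\ell(\epsilon)/3\leq\ell(\rho)\leq2\ell(\epsilon).
\end{equation}
The function $w=(g+\theta)_+^2u$ satisfies $|w|\leq4|u|$ in $D$ and $|w|\leq\epsilon^2|u|$ in $\Omega_g$. Since $\epsilon^4\leq\rho^2\leq\alpha\beta$, we get $\|w\|^2_{L^1(\Omega_g)}\leq|D|\alpha\beta\|u\|^2$. Hence (\ref{3.8}) holds with $\eta^2=C\beta(\Pi(g,u)+\alpha)$, and Proposition \ref{p:key} applies.
\end{proof}

We call $\hO$ a \emph{corrected domain} of $[g,u]$. We can now state the convergence result.

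\begin{proposition}\label{p:main}
(i) Let $\epsilon_n,\alpha_n>0$ satisfy $\alpha_n\to0$ and $\beta_n\to0$. Then $m_{\epsilon_n,\alpha_n}\to m$. If $[g_n,u_n]$ are admissible and $J_{\epsilon_n,\alpha_n}(g_n,u_n)-m_{\epsilon_n,\alpha_n}\to0$, then their states $y_n$ and corrected domains $\hO_n$ satisfy
\[
\mathcal{J}(\hO_n)\to m,\quad\Pi(g_n,u_n)\to0,\quad\|y_n-y_{\hO_n}\|_{L^q(\hO_n)}\to0,\quad|\hO_n\setminus\Omega_{g_n}|\to0 .
\]

(ii) Assume (\ref{3.2}), $\alpha>0$ and $\beta\leq1$. Then every admissible pair satisfies
\begin{equation}\label{3.19}
\mathcal{J}(\hO)+\tfrac12\Pi(g,u)\leq J_{\epsilon,\alpha}(g,u)+C(\alpha+\beta).
\end{equation}
If, in addition, $(\mathcal{P})$ has a solution and $J_{\epsilon,\alpha}(g,u)\leq m_{\epsilon,\alpha}+\alpha$, then
\begin{equation}\label{3.20}
|m_{\epsilon,\alpha}-m|+\big(\mathcal{J}(\hO)-m\big)+\Pi(g,u)\leq C(\alpha+\beta).
\end{equation}
The constants are independent of $\epsilon$, $\alpha$, $g$ and $u$.
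\end{proposition}

\begin{proof}
(i) By (\ref{3.7}), $\limsup m_{\epsilon_n,\alpha_n}\leq m$. Take pairs as in the statement. Since $j$ is bounded below, $\Pi_n=\Pi(g_n,u_n)$ is bounded, and (\ref{3.16}) gives the last two limits. We claim that
\begin{equation}\label{3.21}
\int_E\left(j(x,y_{\hO_n})-j(x,y_n)\right)_+dx\to0 .
\end{equation}
Every subsequence has a further subsequence along which $y_n-y_{\hO_n}\to0$ a.e. in $E$. Along it the integrand tends to zero a.e., because $|y_{\hO_n}|\leq M$ and $j(x,\cdot)$ is uniformly continuous on $[-M-1,M+1]$. The integrand is dominated by $\sup_{|s|\leq M}|j(x,s)|+|\inf j|$, so (\ref{3.21}) holds. Consequently,
\[
m\leq\mathcal{J}(\hO_n)\leq\int_Ej(x,y_n)\,dx+o(1)=m_{\epsilon_n,\alpha_n}-\Pi_n+o(1)\leq m-\Pi_n+o(1).
\]
Since $\Pi_n\geq0$, the remaining assertions follow.

(ii) By (\ref{3.2}), (\ref{3.16}) and Young's inequality,
\[
\mathcal{J}(\hO)-\int_Ej(x,y)\,dx\leq C\sqrt{\beta(\Pi(g,u)+\alpha)}\leq\tfrac12\left(\Pi(g,u)+\alpha\right)+C\beta .
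\]
This is (\ref{3.19}). If $(\mathcal{P})$ has a solution, (\ref{3.7}) gives $m_{\epsilon,\alpha}\leq m+C\alpha$. We combine this with (\ref{3.19}) and $\mathcal{J}(\hO)\geq m$ to obtain (\ref{3.20}).
\end{proof}

\begin{corollary}\label{c:rate}
Assume (\ref{3.2}) and that $(\mathcal{P})$ has a solution. Take $\alpha=\epsilon^{1/2}\ell(\epsilon)^{-1/4}$ and an admissible pair with $J_{\epsilon,\alpha}(g,u)\leq m_{\epsilon,\alpha}+\alpha$. Then $\|u\|\leq C$ and
\begin{eqnarray*}
|m_{\epsilon,\alpha}-m|+\big(\mathcal{J}(\hO)-m\big)+\|y-y_{\hO}\|_{L^q(\hO)}&\leq&C\epsilon^{1/2}\ell(\epsilon)^{-1/4},\\
\|y\|_{L^2(\partial\Omega_g)}&\leq&C\epsilon^{3/4}\ell(\epsilon)^{-1/8},\\
|\hO\setminus\Omega_g|&\leq&C\epsilon\,\ell(\epsilon)^{-1/2}.
\end{eqnarray*}
\end{corollary}

\begin{proof}
Here $\beta=\alpha$. Thus $\Pi(g,u)\leq C\alpha$ by (\ref{3.20}), and all the bounds follow from (\ref{3.20}), (\ref{3.5}) and (\ref{3.16}).
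\end{proof}

\begin{remark}
Inequality (\ref{3.19}) requires no optimality. At any iterate of a descent method, the penalized cost bounds the true cost of the corrected domain, up to $C(\alpha+\beta)$. The existence of an optimal domain is used only for the bound $m_{\epsilon,\alpha}\leq m+C\alpha$.
\end{remark}

\section{Necessity of the condition on the parameters}

We now place sources in many small holes. Their size and spacing are those of the critical regime in the homogenization of perforated domains \cite{CM}, \cite{RT}.

\begin{proposition}\label{p:perf}
Let $\Omega_0\in\mathcal{O}$ and let $\psi$ be harmonic in a neighborhood of $\overline E$. There are $r_0,C>0$, depending only on $D,E,p,\Omega_0,\psi$, and functions $\varphi_r$, $0<r<r_0$, with the following properties. As $r\to0$, $\varphi_r\to\psi$ uniformly on $E$. For all $s\in\R$ and all $\epsilon$, $\alpha$, $j$,
\begin{equation}\label{4.1}
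m_{\epsilon,\alpha}\leq\int_Ej(x,y_{\Omega_0}+s\varphi_r)\,dx+C\left(s^2+\|f\|_{L^p(D)}^2\right)\left(\frac{r\ell(r)}\epsilon+\frac\alpha{r^2\ell(r)}\right).
\end{equation}
\end{proposition}

\begin{proof}
After multiplication by a cutoff function equal to one near $\overline E$, we may assume $\psi\in\mathcal{C}_c^\infty(\Omega_0)$. Then $\mu=-\Delta\psi$ has compact support in $\Omega_0\setminus\overline E$. Define $h$ by $h^d=r^{d-2}/\ell(r)$. As $r\to0$, we have $h\to0$ and $(r/h)^d=r^2\ell(r)\to0$.

Let $Z_i$ be the cubes of a grid of side $h$ that meet the support of $\mu$. There are at most $Ch^{-d}$ of them. For small $r$ they lie in a fixed compact set $K\subset\Omega_0\setminus\overline E$, and $r<h/4$. Let $B_i$ be the closed ball of radius $r$ concentric with $Z_i$, and put
\[
\Omega_r=\Omega_0\setminus\bigcup_iB_i\in\mathcal{O},\qquad\mu_r=\sum_i\left(\int_{Z_i}\mu\,dx\right)\frac{1_{B_i}}{|B_i|}.
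\]
Then
\begin{equation}\label{4.2}
\|\mu_r\|^2\leq C\frac{h^d}{r^d}=\frac C{r^2\ell(r)},\qquad\sum_i\sigma(\partial B_i)\leq C\frac{r^{d-1}}{h^d}=Cr\ell(r).
\end{equation}

Let $\varphi_r\in H_0^1(\Omega_0)$ solve $-\Delta\varphi_r=\mu_r$. The Green function of $\Omega_0$ is uniformly continuous on $\overline E\times K$. The functions $\mu_r$ are bounded in $L^1$ and have the same integral as $\mu$ on each $Z_i$. Hence $\varphi_r\to\psi$ uniformly on $E$.

By Proposition \ref{p:max}(a), for $x\in\Omega_0$,
\[
|\varphi_r(x)|\leq C\sum_i\frac{h^d}{|B_i|}\int_{B_i}k(x-x')\,dx' .
\]
At most $4^d$ cubes are at distance less than $h$ from $x$, and each contributes at most $Ch^dr^{2-d}\ell(r)=C$. On any other cube, the maximum of $k(x-\cdot)$ is at most $C$ times its minimum. These cubes contribute at most $C\int_Dk(x-x')\,dx'\leq C$ in total. Thus $|\varphi_r|\leq C$ in $\Omega_0$.

Apply a fixed bounded extension operator $H^2(\Omega_0)\to H^2(D)\cap H_0^1(D)$ to $y_{\Omega_0}+s\varphi_r$, and call the result $y$. Then $w=-\Delta y-f$ vanishes in $\Omega_r$, and $\|w\|\leq C(\|f\|+|s|\,\|\mu_r\|)$. Moreover, $y=0$ on $\partial\Omega_0$ and $|y|\leq M+C|s|$ on each $\partial B_i$. Inequality (\ref{4.1}) follows from (\ref{4.2}) and from (\ref{3.6}) for $\Omega_r$.
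\end{proof}

Let $m_*$ be the infimum of $\int_Ej(x,\overline y)\,dx$ over all $\overline y$ that solve $-\Delta\overline y=f$ in some neighborhood of $\overline E$. This is the value of $(\mathcal{P})$ with the boundary condition deleted, and $m_*\leq m$. We set $\beta=\infty$ when $\alpha=0$.

\begin{proposition}\label{p:neg}
Let $D$, $E$, $f$ be arbitrary data as above, and let $\epsilon_n\to0$, $\alpha_n\in[0,1]$.

(i) If $\beta_n$ does not tend to zero, there are $\Lambda>0$ and $y_d\in L^\infty(E)$ such that $\liminf m_{\epsilon_n,\alpha_n}<m$ for the cost $j=\Lambda(s-y_d(x))^2$.

(ii) If $\beta_n\to\infty$, then $\limsup m_{\epsilon_n,\alpha_n}\leq m_*$ for every $j$. Also, $m_{\epsilon,0}\leq m_*$ for every $\epsilon$. For $\theta=0$, we have in these two cases $m_{\epsilon_n,\alpha_n}\to m_*$ and $m_{\epsilon,0}=m_*$.
\end{proposition}

\begin{proof}
Let $-\Delta\overline y=f$ near $\overline E$. Fix $\Omega_0\in\mathcal{O}$ and use (\ref{4.1}) with $\psi=\overline y-y_{\Omega_0}$ and $s=1$. Suppose that $\beta_n\geq\tau>0$ for large $n$, and take $r_n=\epsilon_n/(\tau\ell(\epsilon_n))$. Then $r_n\to0$, $\ell(r_n)/\ell(\epsilon_n)\to1$ and
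\[
\frac{r_n\ell(\epsilon_n)}{\epsilon_n}=\frac1\tau,\qquad\frac{\alpha_n}{r_n^2\ell(\epsilon_n)}=\frac{\tau^2}{\beta_n^3}\leq\frac1\tau .
\]
Therefore, with $C$ independent of $j$ and $\tau$,
\begin{equation}\label{4.3}
\limsup_{n\to\infty}m_{\epsilon_n,\alpha_n}\leq\int_Ej(x,\overline y)\,dx+\frac C\tau .
\end{equation}

(i) Pass to a subsequence with $\beta_n\geq\tau>0$, and take $y_d=\overline y=y_D+2M+1$. By (\ref{2.2}), $m\geq\Lambda|E|$. The right side of (\ref{4.3}) equals $C/\tau$, so any $\Lambda>C/(\tau|E|)$ will do.

(ii) Let $\tau\to\infty$ in (\ref{4.3}) and take the infimum over $\overline y$. For $\alpha=0$ and fixed $\epsilon$, let $r\to0$ in (\ref{4.1}) instead. If $\theta=0$, every state solves $-\Delta y=f$ in $\Omega_g$, so $m_{\epsilon,\alpha}\geq m_*$.
\end{proof}

\begin{remark}
For $\theta=0$ and $\epsilon,\alpha\to0$, the limit of $m_{\epsilon,\alpha}$ is therefore $m$ when $\beta\to0$ and $m_*$ when $\beta\to\infty$. We do not identify the limit when $\beta$ tends to a finite positive number.
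\end{remark}

\section{Examples}

\textbf{Example 1.}

Consider the problem of \cite{MT19}, that is $\alpha=0$ and $\theta=\epsilon$, with $j=(s-y_d(x))^2$. Rescale some $g\in\mathcal{F}$ so that $|g|\leq\epsilon/2$. Any $y\in\mathcal{C}_c^\infty(E)$ is then the state for $u=-(\Delta y+f)/(g+\epsilon)^2$, and it vanishes on $\partial\Omega_g$. Hence $m_{\epsilon,0}=0$ for all $\epsilon$ and all $y_d\in L^2(E)$.

On the other hand, $m=0$ implies $-\Delta y_d=f$ in $E$, by passing to the limit in the sense of distributions. For $f=1$ and $-\Delta y_d=4$, as in the first test of \cite{MT19}, there is thus a gap independent of $\epsilon$. This is compatible with the upper bound proved there. It concerns global infima, and not the local descents computed in that paper.

\medskip
\noindent\textbf{Example 2.}

The term $\beta$ in (\ref{3.20}) is attained. Let $f=0$ and $j=(1-s)^2$, so that every domain is optimal and $m=|E|$. Suppose first that $\beta\leq1$. We use (\ref{4.1}) with $\psi=1$ and $r=\epsilon/(\beta\ell(\epsilon))$. By (\ref{3.18}), $r\leq\epsilon^{1/3}$, so $1/2\leq\varphi_r\leq2$ on $E$ for small $\epsilon$. By (\ref{3.17}) and (\ref{3.18}), for $s>0$,
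\[
m_{\epsilon,\alpha}\leq|E|(1-s+4s^2)+Cs^2/\beta\leq m-|E|s+C's^2/\beta .
\]
We choose $s=|E|\beta/(2C')$. Since $m_{\epsilon,\alpha}$ is nondecreasing in $\alpha$, the case $\beta>1$ reduces to $\beta=1$. For small $\epsilon$ and every $\alpha\in[0,1]$ we obtain, with a fixed $c>0$,
\begin{equation}\label{5.1}
m-m_{\epsilon,\alpha}\geq c\min\{1,\beta\} .
\end{equation}

\medskip
\noindent\textbf{Example 3.}

The term $\alpha$ is attained as well. We adapt the second test of \cite{MT19}. Let $B(t)$ be the ball of radius $t$ centered at the origin, and take $D=B(3)$, $E=B(1/2)$, $f=2d$ and $j=(s-y_d(x))^2$ with $y_d=1-|x|^2$. The ball $B(1)$ is optimal and $m=0$. Since $y_D-y_d=8$ and $\|y-y_D\|\leq C\|u\|$, every admissible pair satisfies
\[
8|E|^{1/2}\leq\|y-y_d\|_{L^2(E)}+C\|u\| .
\]
As $\alpha\leq1$, it follows that
\begin{equation}\label{5.2}
m_{\epsilon,\alpha}-m\geq c\,\alpha .
\end{equation}
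By (\ref{1.3}), $\max\{\alpha,\beta\}\geq\epsilon^{1/2}\ell(\epsilon)^{-1/4}$. In view of (\ref{5.1}) and (\ref{5.2}), no rule $\alpha=\alpha(\epsilon)$ approximates $m$ in both examples with a better order than that of Corollary \ref{c:rate}. In the plane, this includes the power of the logarithm.

\medskip
\noindent\textbf{Example 4.}

The corrected domain cannot be replaced by $\Omega_g$ in Proposition \ref{p:main}(i). Keep the data of Example 3, with $d=2$, and let $\epsilon,\alpha>0$ tend to zero. Put $h=\epsilon\alpha$ and consider the squares $Z$ of a grid of side $h$ that lie in $B(1)\setminus\overline{B(3/4)}$. Remove from $B(1)$ the closed disk of radius $h^3$ at the center of each such square, and call the result $\Omega_h$.

The new boundary has length at most $Ch$. We apply Proposition \ref{p:up} to $\Omega_h$ and to a fixed $y\in\mathcal{C}_c^\infty(D)$ equal to $y_d$ in $B(1)$. This gives admissible pairs with $\Omega_g=\Omega_h$ and $J_{\epsilon,\alpha}(g,u)\leq C\alpha$. They are almost optimal, since $m_{\epsilon,\alpha}\geq0$.

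However, these holes absorb the true state, as in the crushed ice problem of \cite{RT}. A function $v\in H^1(Z)$ that vanishes on the central disk satisfies the classical inequality
\[
\int_Zv^2dx\leq Ch^2\log(1/h)\int_Z|\nabla v|^2dx .
\]
The functions $y_{\Omega_h}$, extended by zero, are bounded in $H_0^1(B(1))$. Each of their weak limits therefore vanishes outside $B(3/4)$. It also solves $-\Delta v=4$ in $B(3/4)$, so it equals $9/16-|x|^2$ there. Consequently,
\[
\mathcal{J}(\Omega_g)\to(7/16)^2|E|>0=m,
\]
whereas $\mathcal{J}(\hO)\to0$ whenever $\beta\to0$.

\end{document}
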